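# How Well Can a Network Learn a Changing State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents track a Gaussian AR(1) state using private signals and their neighbors' past estimates, as in Dasaratha, Golub and Hak (2023). Assume one-period memory, diffuse priors, and a bounded number of signal precisions in a fixed range. We determine, up to a constant factor, which profiles of aggregation errors are attainable in equilibrium on some directed network. Let $D$ be the sum of squared deviations of the precisions from their mean. Targets $w_1,\dots,w_n\in(0,1]$ are attainable exactly when $(\min_i w_i)(1+D+\sum_j w_j^2)$ is at least of order one, and they are then attainable at a locally stable equilibrium. Hence the least worst-case error has order $1/(D+n^{1/3})$, and the least average error has order $1/(D+n^{1/2})$. If agents instead choose their own links at a common price, every error is at least of order $1/(D+1)$.

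## 1. Introduction

A group that acts on changing conditions must separate news from the echo of old news. Dasaratha, Golub and Hak (2023; henceforth DGH) showed that this is hard even for Bayesians with many neighbors. Each neighbor's action mixes a fresh signal with older information, and the older part does not average out. Their remedy is *signal diversity*. When neighbors have different signal precisions, they use different mixtures, and an observer can undo the mixing. In large random networks with diverse signals, there is an equilibrium in which everyone estimates the previous state with squared error of order $1/n$. With identical signals, no network gives almost everyone that accuracy.

These results leave open how well a given population *can* learn. How much accuracy does a given amount of diversity buy? How much can the network add? Must some people learn badly so that others learn well?

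We answer these questions up to constant factors. We work with directed networks, one-period memory, diffuse priors, and precisions in a fixed range. Our constructions also require a bounded number of distinct precisions, whose values and shares may vary freely with $n$. There are three contributions.

The *first* is a characterization of attainable errors. Let $D$ be the sum of squared deviations of the precisions from their mean. Error targets $w_1,\dots,w_n\in(0,1]$ can be met, up to a constant factor, if and only if
$$
\frac1{\min_i w_i}\ \lesssim\ 1+D+\sum_j w_j^2 .
$$
Society thus has two resources, which enter additively: the diversity of its signals, and the errors of its own members. The best guarantee that can be given to everyone has order $1/(D+n^{1/3})$. The best average has order $1/(D+n^{1/2})$.

The *second* is the construction behind this characterization. With identical signals, there are regular, strongly connected networks with a locally stable equilibrium in which every error is $O(n^{-1/3})$, the optimal rate.

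The *third* concerns who picks the links. If agents buy their own links at a common price, then every error is at least of order $1/(1+D)$, whatever the price. The second resource is then unavailable.

**An example.** The following heuristic explains the formula. Two groups of $n/2$ agents share an estimate $r$ of the previous state. A member of group $h$ with signal $s$ takes an action $a$ satisfying
$$
q_h a=\rho r+(q_h-1)s,\qquad q_h=1+\tau_h(1+\rho^2K_h).
$$
Here $\rho$ is the persistence of the state, $\tau_h$ is her signal precision, and $K_h$ is the error variance she attaches to $r$. An observer who subtracts the two group averages of $q_ha$ eliminates $r$. She recovers the state with error variance of order $1/(n(q_1-q_0)^2)$.

If the gap $q_1-q_0$ comes from precisions, this variance has order $1/D$. If it comes from confidence, and all errors are at most $K$, then the gap is $O(K)$. For the observer's error also to be at most $K$, we need $K\gtrsim 1/(nK^2)$, or $K\gtrsim n^{-1/3}$.

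The difficulty lies in the premise. Bayesians who differ in confidence generally also differ in their estimates, and the observer's subtraction magnifies that difference by $1/K$. The network must make the groups differ in confidence while agreeing almost exactly on average, and it must regenerate this pattern every period.

**Outline.** Sections 2 and 3 give the model. Section 4 characterizes attainable errors, and Section 5 treats link choice. Sections 6 and 7 discuss related work and the scope of the results. Proofs are in the appendices.

## 2. Model

The model is that of DGH with one period of memory.

**State of the world.** The state follows $\theta_t=\rho\theta_{t-1}+\nu_t$, where $0<|\rho|\le1$ and $\nu_t\sim\mathcal N(0,1)$.

**Information and observations.** There are $n$ nodes. A *network* assigns each node $i$ a neighborhood $N_i$, and links need not be mutual. At date $t$ a new agent at node $i$ sees the actions $a_{j,t-1}$ for $j\in N_i$. She also sees a signal $s_{i,t}=\theta_t+\eta_{i,t}$, where $\eta_{i,t}\sim\mathcal N(0,1/\tau_i)$. All shocks are independent, and the environment is common knowledge.

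The precisions lie in a fixed interval $[\underline\tau,\overline\tau]\subset(0,\infty)$. Their mean is $\tau^*$, and the *total diversity* is
$$
D=\sum_{j=1}^n(\tau_j-\tau^*)^2 .
$$

**Preferences and best responses.** The agent minimizes $\mathbb E(a_{i,t}-\theta_t)^2$. We adopt DGH's diffuse-prior convention (their equation (3.1)). Her action is the combination of $s_{i,t}$ and $(\rho a_{j,t-1})_{j\in N_i}$, with weights summing to one, that has least error variance.

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho,\underline\tau,\overline\tau$. Where we assume at most $S$ distinct precisions, they may also depend on $S$.

## 3. Updating and equilibrium

### 3.1. Best-response behavior

Let $V_t$ be the covariance matrix of the errors $a_{i,t}-\theta_t$. We take it to be positive definite, a property that updating preserves. Best responses are therefore unique.

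The *social signal* $r_{i,t}$ is the minimum-variance estimate of $\theta_{t-1}$ formed from the observed actions with weights summing to one. Its error is $e_{i,t}=r_{i,t}-\theta_{t-1}$, which we call the *social error*. The *aggregation error* is $K_{i,t}=\operatorname{Var}(e_{i,t})$, written $\kappa_{i,t}^2$ by DGH. An agent without neighbors plays her signal, and we set $K_{i,t}=\infty$. Every action has error variance at most $1/\underline\tau$, so all other agents have $K_{i,t}\le1/\underline\tau$.

Put $q_{i,t}=1+\tau_i(1+\rho^2K_{i,t})$. Weighting $\rho r_{i,t}$ and $s_{i,t}$ by their precisions gives
$$
q_{i,t}\,a_{i,t}=\rho r_{i,t}+(q_{i,t}-1)s_{i,t},\tag{1}
$$
$$
\xi_{i,t}:=q_{i,t}(a_{i,t}-\theta_t)=\rho e_{i,t}-\nu_t+(q_{i,t}-1)\eta_{i,t}.\tag{2}
$$
The next social error is $e_{i,t+1}=\sum_{j\in N_i}b_j\xi_{j,t}$, where $b$ minimizes its variance subject to $\sum_j b_jq_{j,t}=1$.

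### 3.2. Stationary equilibrium and stability

Let $W=W(V)$ collect the best-response weights on the observations $\rho a_{j,t-1}$. Covariances evolve by
$$
\Phi(V)=W(\rho^2V+\mathbf 1\mathbf 1^\top)W^\top+\operatorname{diag}\big((\mathbf 1-W\mathbf 1)_i^2/\tau_i\big).\tag{3}
$$

**Definition 1.** An *equilibrium* is a fixed point of $\Phi$. It is *stable* if it is locally asymptotically stable under iteration of $\Phi$, with respect to all perturbations of the covariance matrix.

At a fixed point, $V-\rho^2WVW^\top$ is positive definite, so $\rho W$ has spectral radius below one. Errors are then convergent sums of past shocks, and we have a stationary linear equilibrium in the sense of DGH. We drop time subscripts from equilibrium quantities.

## 4. Which aggregation errors can a network attain?

**Theorem 1.** *For targets $w\in(0,1]^n$, let*
$$
\Gamma(w)=\Big(\min_i w_i\Big)\Big(1+D+\sum_j w_j^2\Big).
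$$

*(a) If some network has an equilibrium with $K_i\le w_i$ for all $i$, then $\Gamma(w)\ge1/C$.*

*(b) Suppose the precisions take at most $S$ values. If $\Gamma(w)\ge1$, then some network has a stable equilibrium with $K_i\le Cw_i$ for all $i$.*

The constants do not depend on $n$, on the targets, or on how close together the precisions are.

**Corollary 1.** *Suppose the precisions take at most $S$ values. Over all networks and equilibria:*

*(i) the least value of $\max_iK_i$ has order $1/(D+n^{1/3})$;*

*(ii) the least value of $\frac1n\sum_iK_i$ has order $1/(D+n^{1/2})$.*

*Stable equilibria attain both orders. Moreover, for $w\in[n^{-1/3},1]$:*

*(iii) if all errors are at most $w$, their average is at least $1/(C(D+\sqrt{nw}))$. Some stable equilibrium has all errors at most $Cw$ and average at most $C/(D+\sqrt{nw})$.*

Diversity improves the order of the best guarantee precisely when $D\gg n^{1/3}$. For two groups of equal size, this means a precision gap much larger than $n^{-1/3}$. With identical signals, part (iii) gives the tradeoff between equity and efficiency. In particular, the best order for the average requires someone's error to stay bounded away from zero.

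### 4.1. A lower bound for every agent

Theorem 1(a) follows by applying the next inequality to the agent with the smallest target.

**Proposition 1.** *In every equilibrium of every network,*
$$
\frac1{K_i}\le C\Big(1+D+\sum_{j\in N_i}\min\{K_j,1\}^2\Big)\qquad\text{for all }i.
$$

An observer can distinguish new information from old only through differences in how her neighbors weight the two. A neighbor departs from the common weight only if her precision is unusual or her aggregation error is appreciable.

### 4.2. Attaining the bound with identical signals

**Theorem 2.** *Suppose all precisions are equal. For every sufficiently large integer $M$, there is a strongly connected network on $n=2048M^2$ nodes, with all in-degrees and out-degrees equal to $n/16$, that has a stable equilibrium with $K_i\le Cn^{-1/3}$ for all $i$.*

#### 4.2.1. Discussion of the proof

Agents belong to two communities, whose members sample different pools of people and so share community-specific errors. *Broad* agents observe both communities equally, which cancels these errors. *Narrow* agents observe just one.

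We tune the overlaps so that, to a narrow agent, the community error in her estimate looks like a movement of the state. She cannot filter it out, and so uses almost exactly the weights of a broad agent. But she knows her estimate is worse, and relies more on her private signal. Half the narrow agents observe each community, so their average estimate agrees with that of the broad agents. This supplies the premise of the introductory example.

The mechanism tends to overshoot: large errors today make tomorrow's inference easy, and small errors make it hard. We therefore arrange four layers in a cycle, with different overlaps in each. In the large-population limit, the derivative of the reduced updating map around the cycle is nilpotent. This yields both existence and stability.

For Theorem 1(b), the complete network delivers accuracy of order $1+D$. To obtain the term $\sum_jw_j^2$, we sort agents by their targets and build a network from Theorem 2 inside each sufficiently large group. The group's other members relay its information without passing on its errors.

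## 5. The importance of who chooses the links

Now let each agent at node $i$ choose her neighborhood before observing anything, at a price $\pi_i\ge0$ per link. A network and an equilibrium on it are *self-enforcing* if no agent can lower $\mathbb E(a_{i,t}-\theta_t)^2+\pi_i|N_i|$ by changing her neighborhood and weights.

**Theorem 3.** *In every self-enforcing network and equilibrium, each agent facing the highest price has $K_i\ge1/(C(1+D))$. In particular, this holds for all agents when the price is common. The constant does not depend on the prices.*

The order is sharp, since the complete network is self-enforcing at price zero and attains it (Lemma 4).

Cheap links force all agents to behave nearly as if they observed one common source. This ties differences in their confidence to differences in their estimates. Expensive links loosen the tie, but then neighborhoods are too small to exploit the slack. The two effects cancel at every price.

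## 6. Related literature

The closest work is DGH, from whom we take the model and the idea of identifying the state by comparing groups that weight their signals differently. Their positive theorem covers every stochastic block model with signal diversity, whereas we optimize over networks. Their negative theorem allows any finite memory. With identical signals and degrees at most $d\to\infty$, it excludes errors $O(1/d)$ for almost all agents, and they note that slower convergence remains possible. For one-period memory, Proposition 1 shows that the worst error is at least of order $d^{-1/3}$, and Theorem 2 attains that order.

Frongillo, Schoenebeck and Tamuz (2011) study these best-response dynamics for $\rho=1$. They reduce the complete network to a convergent scalar recursion, and Lemma 4 adapts that reduction.

That poorly informed agents can help others is familiar from sequential learning (Sgroi, 2002). Dasaratha and He (2026) quantify confounding with a fixed state, and show that information silos help some agents at the expense of others. The term $\sum_jw_j^2$ measures a tradeoff of this kind for a changing state. The self-limiting nature of accurate learning recalls Grossman and Stiglitz (1980). A cube root also appears in Vives (1993), where the weight on private signals vanishes over time. Here that weight stays bounded away from zero, and only its differences across agents vanish.

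Bateni et al. (2026) design networks for a static prediction problem on acyclic graphs, scoring a single output agent. Our use of periodically varying coefficients to obtain stability borrows an idea from control theory (Aeyels and Willems, 1992).

## 7. Discussion and extensions

### 7.1. Scope

The networks of Theorem 2 are finely tuned, and our constants are large. They establish the limits of equilibrium learning and do not describe typical networks. Stability is local, and the basin of attraction may shrink with $n$. We do not claim that the equilibrium is unique, or that it is reached when the first generation has only private signals. We also leave open longer memory, and Theorem 1(b) without a bound on the number of precisions.

### 7.2. The stationary prior

Theorems 1 and 2 also hold under the stationary prior when $2/27\le\rho^2<1$. Rescale each action to be unbiased conditional on the state. Reversing time gives $\theta_{t-1}=\rho\theta_t+\tilde\nu_t$, with $\tilde\nu_t$ standard normal and independent of $\theta_t$. Past rescaled actions divided by $\rho$ therefore estimate $\theta_t$ with error covariance $(V+\mathbf 1\mathbf 1^\top)/\rho^2$. So $\rho^2V$ follows (3) with parameters $(1/\rho,\tau_i/\rho^2)$. The posterior aggregation error is $(1/K_i+1-\rho^2)^{-1}\asymp\min\{K_i,1\}$.

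Our proofs use $|\rho|\le1$ only to ensure that $\gamma=(1+\tau)^3/(\tau\rho^2)$ is at least $1/2$. For the transformed parameters, $\gamma\ge27\rho^2/4\ge1/2$.

## References

Aeyels, D. and J. L. Willems (1992): "Pole Assignment for Linear Time-Invariant Systems by Periodic Memoryless Output Feedback," *Automatica*, 28, 1159–1168.

Bateni, M., Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam (2026): "Optimal Networks for Agentic Information Aggregation," arXiv:2609.35537.

Dasaratha, K., B. Golub and N. Hak (2023): "Learning from Neighbours about a Changing State," *Review of Economic Studies*, 90, 2326–2369.

Dasaratha, K. and K. He (2026): "Aggregative Efficiency of Bayesian Learning in Networks," arXiv:1911.10116.

Frongillo, R., G. Schoenebeck and O. Tamuz (2011): "Social Learning in a Changing World," arXiv:1109.5482.

Grossman, S. and J. Stiglitz (1980): "On the Impossibility of Informationally Efficient Markets," *American Economic Review*, 70, 393–408.

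Sgroi, D. (2002): "Optimizing Information in the Herd: Guinea Pigs, Profits, and Welfare," *Games and Economic Behavior*, 39, 137–166.

Vives, X. (1993): "How Fast Do Rational Agents Learn?" *Review of Economic Studies*, 60, 329–347.

## Appendix A. Lower bounds: Proofs of Proposition 1 and Theorem 3

Fix an equilibrium and write $x_j=a_{j,t}-\theta_t$.

**Lemma 1.** *For any square-integrable $\psi$, let $m_j=\operatorname{Cov}(x_j,x_j-\psi)$. Then*
$$
\frac1{K_i}\le C\Big(1+\operatorname{Var}\psi+D+\sum_{j\in N_i}m_j^2\Big).
$$

*Proof.* Assume $N_i\neq\emptyset$, since otherwise the claim is trivial. By (2), $V_{jj}=(1+\rho^2K_j)/q_j$ and $\operatorname{Cov}(x_j,\nu_t)=-1/q_j$. Thus $1=\tau_jV_{jj}-\operatorname{Cov}(x_j,\nu_t)$, which also holds if $j$ has no neighbors. Equivalently,
$$
1=\operatorname{Cov}(x_j,\tau^*\psi-\nu_t)+\tau^*m_j+(\tau_j-\tau^*)V_{jj}.
$$
Write $e_{i,t+1}=\sum_{j\in N_i}\alpha_jx_j$, with $\sum_j\alpha_j=1$. The shock $\eta_{j,t}$ enters only $x_j$, with weight at least $\underline\tau/(1+\underline\tau)$. Hence $\sum_j\alpha_j^2\le CK_i$.

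Multiply the display by $\alpha_j$ and sum. Cauchy–Schwarz and $V_{jj}\le1/\underline\tau$ give
$$
1\le C\sqrt{K_i}\,\Big(1+\sqrt{\operatorname{Var}\psi}+\Big(\sum_{j\in N_i}m_j^2\Big)^{1/2}+\sqrt D\Big).\qquad\blacksquare
$$

*Proof of Proposition 1.* Take $\psi=-\nu_t$. Then $m_j=\rho^2K_j/q_j\le V_{jj}$ if $j$ has neighbors, and $m_j=1/\tau_j$ otherwise. In both cases $0\le m_j\le C\min\{K_j,1\}$. ∎

*Proof of Theorem 3.* Fix any node $o$ and take $\psi=\rho a_{o,t-1}-\theta_t$, whose variance is bounded. By buying at most one more link, agent $j$ can change her error to $x_j-\alpha(x_j-\psi)$ for any $\alpha$. The best $\alpha$ lowers her loss by $m_j^2/\operatorname{Var}(x_j-\psi)$. Therefore $m_j^2\le C\pi_j$.

Agent $i$ could drop all her links, so $\pi_i|N_i|\le1/\tau_i$. If her price is the highest, then $\sum_{j\in N_i}m_j^2\le C\pi_i|N_i|\le C$. Apply Lemma 1. ∎

## Appendix B. Proof of Theorem 2

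### B.1. Notation and a preliminary lemma

Let $\tau$ be the common precision, and put
$$
\bar q=1+\tau,\quad \beta=\tau\rho^2,\quad \gamma=\frac{\bar q^3}{\beta}\ge\frac12,\quad \Lambda=\frac{72\bar q^2}{\beta^2},\quad d=128M^2,\quad \epsilon=(\Lambda d)^{-1/3}.
$$
Then $q_i=\bar q+\beta K_i$ and $\epsilon\asymp M^{-2/3}\asymp n^{-1/3}$. For layers $\ell=1,\dots,4$, define
$$
\phi_1=\frac{\sqrt{2\gamma-1}}{\gamma},\quad \phi_3=\sqrt{4+\phi_1^2},\quad \phi_2=\phi_4=1,\qquad
\lambda_\ell^*=\frac{(1,\phi_\ell)}6,\quad \mu^*=\frac{(1,0)}{6\bar q}.
$$
Obtain vectors $f_{\ell,0}$ and $f_{\ell,1}$ by rounding the coordinates of $\lambda_\ell^*$ and $\lambda_\ell^*+\epsilon\mu^*$ down to multiples of $1/M$. Since $\phi_1\le1$, these coordinates lie in $[0,1/2]$ for large $M$. Set $\lambda_\ell=f_{\ell,0}$ and $\mu_\ell=(f_{\ell,1}-f_{\ell,0})/\epsilon$. Then
$$
|\lambda_\ell-\lambda_\ell^*|+|\mu_\ell-\mu^*|=O\big(1/(M\epsilon)\big)=O(\epsilon^{1/2}).\tag{4}
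$$

The next lemma lets us ignore covariances across layers.

**Lemma 2.** *Partition the nodes into blocks. Suppose each block observes a single block, and distinct blocks observe distinct blocks. Then the diagonal blocks of $V$ determine the weights and evolve autonomously. Every stable positive definite fixed point of this smaller system extends to a stable equilibrium.*

*Proof.* The first claim follows from (3). Let $V^\circ$ be the block-diagonal fixed point and $W$ its weights. The matrix $V^\circ-\rho^2WV^\circ W^\top$ is block diagonal and, by (3), positive definite. So $Z\mapsto\rho^2WZW^\top$ is a strict contraction in some norm.

Iterate (3) from $V^\circ$ with $W$ held fixed. The iterates converge to a positive definite $\widehat V$ with the same diagonal blocks, which is therefore an equilibrium.

Starting near $\widehat V$, the best-response weights $W_t$ stay near $W$ and converge to it. Moreover,
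$$
V_{t+1}-\widehat V=\rho^2W_t(V_t-\widehat V)W_t^\top+O(\|W_t-W\|),
$$
where the implicit constant may depend on the network. The linear term is uniformly contracting, which proves stability. ∎

### B.2. Proof strategy

Steps 1–3 build the network and reduce its dynamics exactly to eight numbers per layer. Step 4 rescales the recursion so that it extends smoothly to $\epsilon=0$. Step 5 finds a periodic orbit there with nilpotent derivative. Step 6 continues this orbit to $\epsilon>0$.

### B.3. Carrying out the steps

**Step 1: The network.** Layer $\ell$ observes layer $\ell-1$, modulo 4. Each layer has one node for each pair consisting of a *class* and an *address*.

- A class $(h,c,g,k)$ specifies a type $h\in\{0,1\}$ (broad or narrow), a community $c\in\{\pm1\}$, a target community $g\in\{\pm1\}$, and an offset $k\in\mathbb Z_{4M}$.
- An address is a triple $(p,u,z)\in\{1,2\}\times\{\pm1\}\times\mathbb Z_{4M}$.

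A layer thus has $32M\cdot16M=4d$ nodes. A node of class $(h,c,g,k)$ in layer $\ell$ observes a node of the preceding layer with community $c'$ and address $(p,u,z)$ if and only if both of the following hold:

1. $z-k\in\{1,\dots,(1+h)M(1+cu\,f_{\ell,h}(p))\}$ modulo $4M$, where $f_{\ell,h}(p)$ is the $p$th coordinate of $f_{\ell,h}$;
2. $h=0$ or $c'=g$.

The first condition selects $4(1+h)M$ addresses, and the second selects $32M/(1+h)$ classes. So each node has $d$ neighbors, half of each type. Among the classes with given $(h,c)$, the fraction observing a given node with address $(p,u,z)$ is
$$
\big(1+cu\,f_{\ell,h}(p)\big)/4.\tag{5}
$$
Averaging over $c$ shows that every in-degree is $d$.

Each node observes broad nodes of all offsets, and these together observe the whole layer before them. The network is therefore strongly connected.

**Step 2: Symmetry emerges from any initial condition.** Nodes in one class have the same neighborhood, and so share a social error from date 1 on. Call a layer *symmetric* if the joint law of its classes' social errors is invariant under each of the relabelings $k\mapsto k+1$, $c\mapsto-c$ and $g\mapsto-g$.

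**Lemma 3.** *From any $V_0$, every layer is symmetric at all dates $t\ge3$. An agent observing a symmetric layer gives equal weight to all her neighbors of a given type.*

*Proof.* Suppose a permutation of the observed layer preserves the law of its action errors, and carries each class's neighborhood to that of the relabeled class. By uniqueness of best responses, the next social errors are invariant under that relabeling.

By (2), all permutations of addresses preserve the law from date 1 on. The permutations $z\mapsto z+1$ and $u\mapsto-u$ induce the first two relabelings, so those invariances hold from date 2. Hence exchanging the two observed communities preserves the law from date 2. This exchange induces $g\mapsto-g$, which gives the third invariance from date 3.

For the second claim, use the permutations of the addresses the agent observes, the relabelings of $k$ and $g$, and, if she is broad, the relabeling of $c$. These preserve the law and her neighborhood. They act transitively on her neighbors of each type. ∎

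**Step 3: An exact recursion.** In a symmetric layer, let $K_h$ be the aggregation error of type $h$. Write the average social error of type $h$ in community $c$ as $E_h+cF_h$. By symmetry, the vectors $E=(E_0,E_1)$ and $F=(F_0,F_1)$ are uncorrelated. Let $X=\operatorname{Cov}(E)$ and $Y=\operatorname{Cov}(F)$. We call $(K_0,K_1,X,Y)$ the layer's *summary*.

Put $q=(q_0,q_1)$, where $q_h=\bar q+\beta K_h$, and $Q=\operatorname{diag}(Q_0,Q_1)$, where $Q_h=(q_h-1)^2/\tau$. From now on primes denote the next layer at the next date, whose index $\ell$ we suppress. By (2) and Lemma 3,
$$
e'_{h,c,g,k}=b_h^\top\big(\rho E+hg\rho F-\nu\mathbf 1+\bar\eta_{h,c,g,k}\big).\tag{6}
$$
Here $\bar\eta_{h,c,g,k}$ lists the means of $(q_j-1)\eta_j$ over the $d/2$ neighbors of each type. The vector $b_h\in\mathbb R^2$ minimizes $b^\top\Sigma_hb$ subject to $b^\top q=1$, where
$$
\Sigma_h=\rho^2X+h\rho^2Y+\mathbf 1\mathbf 1^\top+2Q/d .
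$$

Average (6) over $(g,k)$. The term in $F$ cancels. By (5), the averaged sample mean gives a node with address $(p,u,z)$ the weight $(1+cuf_h(p))/(2d)$. The constant part of this weight contributes to $E'_h$, and the coefficient of $c$ gives $F'_h$. Each type has $2d$ nodes, evenly divided among the values of $(p,u)$. Therefore
$$
\begin{aligned}
K_h'&=b_h^\top\Sigma_hb_h,\\
X'_{h\tilde h}&=b_h^\top\big(\rho^2X+\mathbf 1\mathbf 1^\top+Q/(2d)\big)b_{\tilde h},\\
Y'_{h\tilde h}&=(f_h\cdot f_{\tilde h})\;b_h^\top Qb_{\tilde h}/(4d).
\end{aligned}\tag{7}
$$

Conversely, take any $K_0,K_1\ge0$ and positive semidefinite $X,Y$. With independent Gaussian $E$ and $F$, formula (6) defines a symmetric layer whose summary is (7).

**Step 4: Rescaling.** Let $T(y_0,y_1)=(y_0,(y_1-y_0)/\epsilon)$ and $\iota=T\mathbf 1=(1,0)^\top$. We use the coordinates
$$
K_0,\qquad \tilde X=TXT^\top,\qquad \Delta=(q_1-q_0)/\epsilon,\qquad \tilde Y=TYT^\top/\epsilon,
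$$
indexing the transformed matrices by $1,2$. Then $Tq=(q_0,\Delta)$ and $TQT^\top/d=\epsilon\Lambda\tilde Q$, where
$$
\tilde Q=\begin{pmatrix}\epsilon^2Q_0&-\epsilon Q_0\\-\epsilon Q_0&Q_0+Q_1\end{pmatrix}.
$$
Consequently
$$
\tilde\Sigma_h:=T\Sigma_hT^\top=\rho^2\tilde X+\iota\iota^\top+2\epsilon\Lambda\tilde Q+h\epsilon\rho^2\tilde Y .
$$

Write $b_h=T^\top\tilde b_h$. The feasible transformed weights form the line through $b^\circ=(0,1/\Delta)^\top$ with direction $v=(1,-q_0/\Delta)^\top$. The first-order conditions $v^\top\tilde\Sigma_h\tilde b_h=0$ give
$$
\tilde b_0=b^\circ-\frac{v^\top\tilde\Sigma_0b^\circ}{v^\top\tilde\Sigma_0v}\,v,\qquad
\tilde b_1=\tilde b_0+\epsilon\delta v,\qquad
\delta=-\frac{\rho^2\,v^\top\tilde Y\tilde b_0}{v^\top\tilde\Sigma_1v}.\tag{8}
$$
They also give $K_h'=\tilde b_0^\top\tilde\Sigma_h\tilde b_1$ for both values of $h$.

Let $R$ have rows $\tilde b_0$ and $\delta v$. Let $Z$ have rows $\lambda\otimes\tilde b_0$ and
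$$
(f_1\otimes\tilde b_1-f_0\otimes\tilde b_0)/\epsilon=\mu\otimes\tilde b_1+\delta\,\lambda\otimes v .
$$
Then (7) becomes
$$
\begin{aligned}
K_0'&=\tilde b_0^\top\tilde\Sigma_0\tilde b_0, &\qquad
\tilde X'&=R\big(\rho^2\tilde X+\iota\iota^\top+\tfrac12\epsilon\Lambda\tilde Q\big)R^\top,\\
\Delta'&=\rho^2\beta\;\tilde b_0^\top\tilde Y\tilde b_1, &
\tilde Y'&=\tfrac14\Lambda\,Z(I_2\otimes\tilde Q)Z^\top .
\end{aligned}\tag{9}
$$
These expressions involve no division by $\epsilon$. They are smooth in the summary and in $(\epsilon,\lambda,\mu,\tau)$ near any point with $\epsilon=K_0=0$, $\tilde X=0$ and $\Delta=1$. Indeed, the denominators in (8) equal one there.

**Step 5: The limit orbit.** Set $\epsilon=0$, $\lambda=\lambda^*_\ell$ and $\mu=\mu^*$. Consider summaries with $K_0=0$ and $\tilde X=0$. For these,
$$
\tilde\Sigma_h=\iota\iota^\top,\qquad \tilde Q=\operatorname{diag}(0,2\tau),\qquad \tilde b_0=\tilde b_1=b^\circ .
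$$
Define
$$
A=\rho^2\beta\,\tilde Y_{22},\qquad B=\rho^2\beta\,\tilde Y_{12}/\bar q,\qquad \zeta=A/\Delta^2-B/\Delta .
$$
By (8), $\delta=\bar q\zeta/\beta$. By (9), $K_0'=0$ and $\tilde X'=\operatorname{diag}(0,\delta^2)$. Also, $\tilde Y'$ is $\Lambda\tau/(2\Delta^2)$ times the Gram matrix of $\lambda_\ell^*$ and
$$
\mu^*-\bar q\delta\lambda_\ell^*=\frac{(1,0)-\gamma\zeta(1,\phi_\ell)}{6\bar q}.
$$
Since $\rho^2\beta\Lambda\tau/2=36\bar q^2$, we obtain
$$
\Delta'=\frac A{\Delta^2},\qquad
A'=\frac{(1-\gamma\zeta)^2+\gamma^2\phi_\ell^2\zeta^2}{\Delta^2},\qquad
B'=\frac{1-\gamma(1+\phi_\ell^2)\zeta}{\Delta^2}.\tag{10}
$$
Thus the values $K_0=0$, $\tilde X=0$, $\Delta=A=B=1$ reproduce themselves in every layer. The remaining coordinate $\tilde Y_{11}$ is determined by these values and affects nothing. This gives a periodic orbit, which we call the *base orbit*.

We claim that the derivative of the four-layer map at the base orbit is nilpotent. There $\tilde X=0$, and $R=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ satisfies $R\iota=0$. Variations in the weights therefore have no first-order effect on $K_0'$ or $\tilde X'$. With dots denoting variations at $\epsilon=0$,
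$$
\dot K_0'=\rho^2\dot{\tilde X}_{22},\qquad \dot{\tilde X}'=\rho^2\operatorname{diag}\big(\dot{\tilde X}_{22},0\big).\tag{11}
$$
So the derivative is block triangular in the variables $(K_0,\tilde X)$, $(\Delta,A,B)$ and $\tilde Y_{11}$. The first diagonal block is nilpotent and the same in all layers. The last is zero.

For the middle block, use the coordinates
$$
y_1=\dot A-2\dot\Delta,\qquad y_2=\dot\Delta,\qquad y_3=\dot\zeta=\dot A-\dot B-\dot\Delta .
$$
Differentiating (10) gives $y'=J(\omega_\ell)y$, where $\omega_\ell=\gamma(\phi_\ell^2-1)$ and
$$
J(\omega)=\begin{pmatrix}-2&-2&-2\gamma\\1&0&0\\-1&0&\omega\end{pmatrix}.
$$
Our choice of the $\phi_\ell$ gives
$$
\gamma\omega_1=-(\gamma-1)^2,\qquad \gamma\omega_3=(\gamma+1)(3\gamma-1),\qquad \omega_2=\omega_4=0 .
$$
The matrix $J(0)$ maps $\mathbb R^3$ into the plane $y_3=-y_2$. On that plane, in the coordinates $(y_1,y_2)$, the product $J(0)J(\omega)$ acts as
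$$
L(\omega)=2\begin{pmatrix}\gamma+1&\gamma\omega-2(\gamma-1)\\-1&\gamma-1\end{pmatrix}.
$$
Direct multiplication shows that
$$
L(\omega_1)=2\binom{\gamma+1}{-1}(1,\ 1-\gamma),
$$
$$
(1,\ 1-\gamma)\,L(\omega)\binom{\gamma+1}{-1}=2\big[(\gamma+1)(3\gamma-1)-\gamma\omega\big].
$$
The last expression vanishes at $\omega_3$, so $(L(\omega_3)L(\omega_1))^2=0$. Hence $J(0)J(\omega_3)J(0)J(\omega_1)$ is nilpotent, proving the claim.

**Step 6: Returning to the finite network.** By the implicit function theorem and (4), for large $M$ the recursion (9) has a periodic orbit within $O(\epsilon^{1/2})$ of the base orbit. Its derivative around the cycle has spectral radius below one, so it is stable. These statements are uniform over $\tau\in[\underline\tau,\overline\tau]$, by compactness and the continuity of the base orbit in $\tau$.

The parameters $\lambda,\mu$ do not enter $K_0'$ or $\tilde X'$. Taylor's theorem and (11) therefore give, along this orbit,
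$$
K_0'=\rho^2\tilde X_{22}+O(\epsilon),\qquad \tilde X'=\rho^2\operatorname{diag}(\tilde X_{22},0)+O(\epsilon).
$$
The second equation shows that $\tilde X_{22}=O(\epsilon)$ in every layer. The first then gives
$$
K_0=O(\epsilon),\qquad K_1=K_0+\epsilon\Delta/\beta=O(\epsilon).\tag{12}
$$

It remains to realize the orbit by covariance matrices. Since $\tilde Q$ is positive semidefinite, so is each $\tilde Y$. The product of the four matrices $R$ is close to zero. Iterating (9) therefore expresses each $\tilde X$ as a convergent sum of positive semidefinite matrices. As $Q$ is positive definite, so is each $\Sigma_h$, and $K_h>0$.

The converse in Step 3 now supplies symmetric layers with these summaries. By Lemma 3, their weights are best responses among all weights. They thus form a fixed point for the within-layer covariance matrices.

Finally, perturb those matrices arbitrarily. By Lemma 3, at date 3 the layers are symmetric, with summaries depending continuously on the perturbation. From then on the summaries follow (7), and they determine the within-layer covariances continuously through (6) and (2). The fixed point is therefore stable. Lemma 2 and (12) complete the proof. ∎

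## Appendix C. Proofs of Theorem 1(b) and Corollary 1

Two operations preserve stable equilibria. The first is taking disjoint unions, by Lemma 2. The second is adding nodes that observe only existing nodes and are not observed by them. In that case the new entries of $V_{t+1}$ are continuous functions of the old entries of $V_t$.

### C.1. Two building blocks

**Lemma 4.** *The complete network has a stable equilibrium with $K_i\le C/(1+D)$ for all $i$.*

*Proof.* From date 1 on, all agents share a social signal. Its error $K$ determines $V$. Put $P=1+\rho^2K$ and $H=\sum_j1/\tau_j$. By (2), $\xi$ has covariance $P\mathbf 1\mathbf 1^\top+P^2\operatorname{diag}(\tau_j)$, and $q_j=1+\tau_jP$. The Sherman–Morrison formula gives
$$
\frac1{K'}=q^\top\operatorname{Cov}(\xi)^{-1}q=\Big(\sum_j\tau_j-\frac{n^2}H\Big)+\frac{(H+nP)^2}{HP(H+P)} .
$$
This is a continuous map of $[0,1/\underline\tau]$ into itself with positive values, so it has a positive fixed point.

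The first term is a nonnegative constant. The elasticity of the second with respect to $P$ is
$$
\frac{2nP}{H+nP}-1-\frac P{H+P}\in(-1,1).
$$
The elasticity of $P$ with respect to $K$ lies in $(0,1)$. So the fixed point is stable.

Finally, the first term equals $\min_x\sum_j(\tau_j-x)^2/\tau_j\ge D/\overline\tau$. Together with $K\le1/\underline\tau$, this gives the bound. ∎

**Lemma 5.** *There is a constant $n_0$ with the following property. Suppose $n'\ge n_0$ nodes have equal precision, and $w\in(0,1]$ satisfies $n'w^3\ge1/(16S)$. Then some network on these nodes has a stable equilibrium in which:*

*(i) all aggregation errors are at most $Cw$;*

*(ii) some combination of date-$t$ actions, with weights summing to one, estimates $\theta_t$ with error variance at most $C/(n'w^2)$. Its error depends only on these nodes' date-$t$ signal errors.*

*Proof.* Fix a large constant $M_0$ and let $n_0=4096M_0^2$. Build the network of Theorem 2 with
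$$
M=\max\big\{M_0,\ \lfloor w^{-3/2}/(256\sqrt S)\rfloor\big\}.
$$
It uses at most $n'/2$ nodes, and $\epsilon\asymp w$.

The other nodes become *reporters*, who observe layer 4. For each of the $32M$ classes of layer 1, give $\lfloor n'/(128M)\rfloor$ reporters that class's neighborhood and type. The remaining reporters, called type 2, observe all of layer 4. Each of the three types has at least $n'/16$ reporters. Type 2 sees more than type 0, so (12) gives (i).

By symmetry, type 2 also gives equal weight to observed nodes of a given type. Its problem is that of Step 4, with
$$
\tilde\Sigma_2=\tilde\Sigma_0-\tfrac32\epsilon\Lambda\tilde Q .
$$
As in (8), $\tilde b_2=\tilde b_0+\epsilon\delta_2v$, where
$$
\delta_2=\frac{3\Lambda\,v^\top\tilde Q\tilde b_0}{2\,v^\top\tilde\Sigma_2v}\longrightarrow-3\Lambda\tau\bar q\ne0\qquad\text{as }M\to\infty .
$$
Since $\delta\to0$, the ratio $\vartheta=\delta/\delta_2$ tends to zero. Moreover, $b_1-b_0=\vartheta(b_2-b_0)$ holds exactly.

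The average social error of the type-$h$ reporters is $b_h^\top\bar\xi$, where $\bar\xi$ lists the two type means of $\xi_{j,t-1}$ over all of layer 4. Let $\bar y_h$ be their average of $q'_ha_{j,t}$, and let $\hat\eta_h$ be their average signal error. By (2),
$$
\bar y_h=q_h'\theta_t+\rho\,b_h^\top\bar\xi-\nu_t+(q_h'-1)\hat\eta_h .
$$
In the combination $\bar y_1-\bar y_0-\vartheta(\bar y_2-\bar y_0)$, both $\bar\xi$ and $\nu_t$ cancel. The coefficient of $\theta_t$, which is also the sum of the weights on actions, is
$$
\epsilon\Delta'-\vartheta\beta(K_2'-K_0')=\epsilon(1+o(1)).
$$
This is at least $\epsilon/2$ when $M_0$ is large. The remaining noise has variance $O(1/n')$. Dividing by the coefficient proves (ii). ∎

### C.2. Proof of Theorem 1(b)

Let $w_*=\min_iw_i$. If $w_*(1+D)\ge1/(11Sn_0)$, then Lemma 4 gives the result. Otherwise, $\Gamma(w)\ge1$ implies
$$
w_*<\frac1{11Sn_0}\qquad\text{and}\qquad\sum_jw_j^2\ge\frac1{2w_*}.
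$$

For each integer $k\ge0$ with $2^k\le1/w_*$, consider the nodes with $w_j\in(2^{-k-1},2^{-k}]$. Choose among them a largest group with equal precision, and let $n_k$ be its size. Then
$$
\sum_kn_k4^{-k}\ge\frac1S\sum_jw_j^2\ge\frac1{2Sw_*}.
$$
Call $k$ *usable* if $n_k\ge n_0$ and $n_k8^{-k}\ge1/(16S)$. The other values of $k$ contribute at most
$$
\sum_kn_04^{-k}+\frac1{16S}\sum_k2^k\le\frac{4n_0}3+\frac1{8Sw_*}\le\frac1{4Sw_*}.
$$
So the usable values contribute at least $1/(4Sw_*)$.

Apply Lemma 5 to each usable group, with $w=2^{-k}$. Its members have errors at most $C2^{-k}\le2Cw_j$. Let every remaining node observe all of these groups. She has one estimate of the previous state from each group, and their errors are independent. Weighting them by their precisions gives
$$
K_i\le C\Big/\sum_{k\text{ usable}}n_k4^{-k}\le4SCw_*\le4SCw_i .
$$
The equilibrium is stable by the two operations noted at the start of this appendix. ∎

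### C.3. Proof of Corollary 1

For the lower bounds, suppose all errors are at most some $w\ge n^{-1/3}$, and let $\bar K$ be their average. Applying Proposition 1 to the agent with the least error gives
$$
1/\bar K\le C(1+D+nw\bar K).
$$
Either $\bar K\ge(nw)^{-1/2}$ or $nw\bar K\le\sqrt{nw}$. In both cases $\bar K\ge1/(C(D+\sqrt{nw}))$, which is the lower bound in (iii). For (ii), take $w=\max\{1,1/\underline\tau\}$, which bounds every finite error. For (i), either some error exceeds $n^{-1/3}$, or we may take $w=n^{-1/3}$.

For the upper bounds, fix $w\in[n^{-1/3},1]$. If $D\ge\sqrt{nw}$, give every node the target $1/D\le w$. Otherwise, give $\lceil\sqrt{n/w^3}\,\rceil\le n$ nodes the target $w$, and give the rest the target $(nw)^{-1/2}\le w$. In each case $\Gamma\ge1$, and the average target is $O(1/(D+\sqrt{nw}))$. Theorem 1(b) now gives (iii).

Taking $w=1$ gives (ii). Taking $w=n^{-1/3}$ makes the targets constant across nodes in both cases, which gives (i). ∎
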